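# Combination Networks with End-user-caches: Short Proofs of the Achievable and Converse Bounds under Uncoded Cache Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combination network, a server holding $N$ files reaches $K=\binom Hr$ cache-aided users through $H$ relays, with one user for each set of $r$ relays. For uncoded cache placement and $N\ge K$, Wan, Tuninetti, Ji and Piantanida proved a converse that improves on the acyclic index coding bound. They also found the optimal load, exactly or within a stated factor, in several regimes. This paper gives short, self-contained proofs of that converse, of their three closed-form achievable loads, and of their exact and order optimality theorems.

In the converse, one application of Han's inequality replaces a generalized submodularity inequality and an iterative uncrossing algorithm. In the interference elimination scheme, one basis of a vector space and an average over the relays replace a cyclic design and a theorem on circulant matrices. The scheme then works for every $r$, whereas the original proof needs $2r-1$ to be a prime power or a product of two distinct primes.

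## I. Introduction

A caching system has two phases. In the *placement phase*, each user fills a cache of $M$ files before the demands are known. The placement is *uncoded* if the cache holds verbatim bits of the library. In the *delivery phase*, each user asks for one file and the server transmits enough to satisfy everyone. The problem is to find the least worst-case load for a given $M$.

### A. Cache-aided Shared-link Networks

For a single broadcast link, Maddah-Ali and Niesen (MAN) [2] achieved the load $(K-t)/(t+1)$ at integer values of $t=KM/N$. When $N\ge K$, no scheme with uncoded placement does better. This was shown in [3] through the acyclic index coding bound of [5], and in [4] through a genie argument.

### B. Cache-aided Combination Networks

Ji et al. [6] gave schemes and a cut-set bound for combination networks. Zewail and Yener [7] later used MDS-coded placement.

The closest work to ours is that of Wan, Tuninetti, Ji and Piantanida [1]. They deliver the MAN messages by a Direct Independent delivery Scheme (DIS), an Interference Elimination delivery Scheme (IES), and a Concatenated Inner Code delivery Scheme (CICS, see also [8]). They compare these schemes with a new converse. Two parts of their argument are long.

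- **The converse** [1, Theorem 5]. Its proof first extends the submodularity of entropy. It then applies the extension repeatedly to $\binom Hb$ conditional entropies, and follows each relay and each subfile through the iteration.
- **The IES.** It needs a partition of the complementary pairs of $r$-subsets of $2r$ relays into groups with invertible matrices. The partition is obtained from a theorem on cyclic designs and from Chen's theorem on circulant matrices [9]. The latter requires $2r-1$ to be a prime power or a product of two distinct primes. The general case is conjectured in [1, Remark 1].

### C. Main Contributions

We reprove Theorems 1, 5, 6 and 7 of [1], using only basic entropy inequalities, linear algebra and MDS codes.

1. *Achievability.* An averaging lemma reduces each scheme to one small code. For the IES, a single group is enough and any basis provides one, so no condition on $r$ is needed.
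2. *Converse* (uncoded placement, $N\ge K$). We bring all the entropies to a common conditioning, pay for this in bits, and apply Han's inequality once.
3. *Optimality* (same assumptions). The delicate case $H=2r$, $M\le N/K$ reduces to counting the pairs of users that have no common relay.

The bounds and the coding ideas belong to [1], including the zero-sum cancellation of the IES and the two steps of the CICS. Our proof of (6) below is their argument in shorter notation, with the genie of [4].

The tools are standard. Han's inequality [10] has been used for multilevel diversity coding [11] and for shared-link caching [12]. Submodular bounds for combination networks without caches appear in [13]. A set function like our $f$ is used for distributed index coding in [14]. To our knowledge, the proof of (7) and the construction of the IES for all $r$ are new.

### D. Paper Organization

Section II gives the model and Section III the statements. Sections IV and V prove the achievable and converse bounds, and Section VI concludes. Appendices A and B deduce the optimality theorems. Appendix C, which is used nowhere else, solves the partition problem of [1].

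### E. Notation Convention

We write $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$ and $u^+=\max\{u,0\}$. Also, $\binom nk=0$ if $n<k$. Entropy is denoted by $\mathbb H$.

## II. System Model and Some Known Results

### A. General System Model

The files $F_1,\dots,F_N$ each consist of $B$ independent uniform bits. User $k\in[K]$ is attached to the $r$-set of relays $\mathcal H_k\subseteq[H]$, and each $r$-set occurs once. For a set of users $J$, a relay $h$ and a set of relays $Q$, put
$$\mathcal H_J=\bigcup_{k\in J}\mathcal H_k,\qquad \mathcal U_h=\{k:h\in\mathcal H_k\},\qquad \mathcal K_Q=\{k:\mathcal H_k\subseteq Q\}.$$
A permutation of the relays also permutes the users. We call it a *relabeling*.

User $k$ has a cache $Z_k$ of at most $MB$ bits and demands $F_{d_k}$. The server sends $X_h$ to relay $h$, which passes functions of $X_h$ to its users. We write $X_Q=(X_h)_{h\in Q}$.

A load $R$ is achievable if there is a sequence of schemes with $B\to\infty$ in which, for every demand vector, each link carries at most $(R+o(1))B$ bits and the error probability tends to zero. Throughout, $t=KM/N$.

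### B. Systems with Uncoded Cache Placement

Let $R^\star_{\rm u}$ be the least load achievable with uncoded placement. Given such a placement, let $F_{i,W}$ consist of the bits of $F_i$ cached by exactly the users in $W$. The fractions $x_W=\frac1{NB}\sum_i|F_{i,W}|$ satisfy
$$x_W\ge0,\qquad \sum_W x_W=1,\qquad \sum_{W\ni k}x_W\le \frac MN\quad(k\in[K]).\tag{1}$$

### C. The MAN Scheme

For integer $t$, split each file equally into subfiles $F_{i,W}$ with $|W|=t$. For each set $J$ of $t+1$ users, form the message
$$W_J=\bigoplus_{k\in J}F_{d_k,J\setminus\{k\}},$$
which has $B/\binom Kt$ bits. User $k\in J$ caches every summand but its own. It therefore suffices to deliver each $W_J$ to the users in $J$. Other values of $t$ are handled by memory sharing, that is, by splitting the files between two schemes.

Let $\ell$ be the piecewise linear function on $[0,K]$ whose values at the integers are
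$$\ell(j)=\binom K{j+1}\Big/\binom Kj=\frac{K-j}{j+1}.$$
It is convex and decreasing.

## III. Main Results

### A. Achievable Schemes

For integer $t$, let $\mathcal V_1$ be the family of $(t+1)$-sets of users that have a common relay. Let $\mathcal V_2$ consist of the other $(t+1)$-sets.

**Theorem 1** (Achievable loads; cf. [1, Theorem 1]). *For all $N$, all $1\le r\le H$ and each $t\in[0:K]$, the following loads are achievable with uncoded placement:*
$$R_{\rm DIS}[t]=\frac1{H\binom Kt}\Big(|\mathcal V_1|+\sum_{J\in\mathcal V_2}\frac{|\mathcal H_J|}r\Big),\tag{2}$$
$$R_{\rm CICS}[t]=\frac1{H\binom Kt}\sum_{|J|=t+1}\Big(1+\frac1r\min_h|J\setminus\mathcal U_h|\Big).\tag{3}$$
*For $t=1$, so is*
$$R_{\rm IES}=\frac1{2H}\Big(K-1+\frac1{2r-1}\binom{H-r}r\Big).\tag{4}$$
*The lower convex envelope of these points is also achievable.*

Formula (4) equals the expression in [1], because $\frac K2\binom{H-r}r=\binom H{2r}\binom{2r-1}{r-1}$. Both sides count the pairs of users with disjoint relay sets. The formula printed in [1] for the DIS omits the divisor $r$ and is implied by (2).

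### B. Converse Bound

For a set of users $U$ and a list $\mathbf p=(p_1,\dots,p_n)$ of distinct members of $U$, put
$$\Phi(U,\mathbf p)=\sum_{j=1}^n\ \sum_{W\subseteq U\setminus\{p_1,\dots,p_j\}}x_W .$$
For $b\in[r:H]$ and a nonempty set of users $J$, put
$$L_b=\binom{H-1}{b-1},\qquad n_b(J)=\big|\{Q\subseteq[H]:|Q|=b,\ \mathcal K_Q\cap J\ne\emptyset\}\big|.\tag{5}$$
Given an ordering $\pi$ of the users, let $\pi(J)$ be the first member of $J$.

**Theorem 2** (Improved converse; [1, Theorem 5]). *Let $N\ge K$, and let $R$ be achievable with uncoded placement, for instance $R=R^\star_{\rm u}$. There are numbers $x_W$ satisfying (1), namely limits of the subfile fractions, and numbers $y_Q\ge0$, with the following two properties.*

*(i) Let $Q\subseteq[H]$ be partitioned into sets $Q_1,\dots,Q_a$ of size at least $r$, and let $V=\bigcup_i\mathcal K_{Q_i}$. For all orderings $\mathbf p_i$ of $\mathcal K_{Q_i}$ and $\mathbf p_0$ of $\mathcal K_Q\setminus V$,*
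$$|Q|\,R\ \ge\ \sum_{i=1}^a\Phi([K],\mathbf p_i)+\Phi([K]\setminus V,\mathbf p_0)+y_Q.\tag{6}$$

*(ii) For every $b\in[r:H]$ and every ordering $\pi$ of $[K]$,*
$$\sum_{|Q|=b}y_Q\ \ge\ \sum_{J\ne\emptyset}\big(L_b-n_b(J)\big)^+\,x_{J\setminus\{\pi(J)\}}.\tag{7}$$

The coefficient in (7) is the number $c(J,b)$ of [1], where $J$ is written as $\{\pi(J)\}\cup W$. Taking $a=1$ and dropping $y_Q$ in (6) gives the acyclic bound [1, Theorem 4].

### C. Optimality Results

In the next two theorems $t$ is real, and the schemes are used with memory sharing.

**Theorem 3** (Exact optimality under uncoded placement; [1, Theorem 6]). *Let $N\ge K$.*

1. *If $r<H$ and $t\le\lceil r/(H-r)\rceil-1$, then $R^\star_{\rm u}=\ell(t)/H$.*
2. *If $r=H-1$, then $R^\star_{\rm u}=\ell(t)/H$ for $t\le K-2$, and $R^\star_{\rm u}=\frac{K-t}{H(K-1)}$ for $t\ge K-2$.*
3. *If $t\le1$, then*
$$R^\star_{\rm u}=\begin{cases}\dfrac KH-\dfrac{K+1}{2H}\,t,&H<2r,\\[3mm]\dfrac{K(H-1)-\big(\frac{KH+H-K}2-1\big)t}{H(H-1)},&H=2r.\end{cases}$$

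*Both the DIS and the CICS attain items 1 and 2. The IES attains item 3.*

**Theorem 4** (Order optimality under uncoded placement; [1, Theorem 7]). *Let $N\ge K$. Then $R^\star_{\rm u}\ge\ell(t)/H$, and the schemes come within the following factors of this bound.*

1. *The DIS is within $\min\{H/r,\lceil t\rceil+1\}$.*
2. *The CICS is within $1+\lceil t\rceil/r$.*
3. *If $t\le r$, the CICS is within $2$.*
4. *If $H>2r$ and $t\le1$, the IES is within $2r/(2r-1)$. This is at most $4/3$ when $r\ge2$. When $r=1$, the IES attains $R^\star_{\rm u}$.*

*Remark 1.* A fourth scheme in [1], the improved CICS, refines the second step of the CICS and comes with no load formula. We do not analyze it. At the corner points used for items 1 and 2 of Theorem 3 that step is empty, so the improved CICS attains those items too.

## IV. Achievable Delivery Schemes

This section proves Theorem 1. Relays forward all that they receive, so only the links leaving the server need to be counted. We ignore the $O(1)$ bits lost to padding and to changes of alphabet.

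### A. Averaging over the Relays

The *orbit* of a set of users $J$ consists of its images under relabelings. Say that the orbit has *cost* $\gamma$ if there is a code of the following kind. For some list $J_1,\dots,J_m$ of its members, with repetitions allowed, the code delivers $m$ arbitrary packets of equal length, the $i$-th to all users in $J_i$. In doing so the server sends a total of $\gamma m$ packet lengths to the relays.

**Lemma 1.** *If the orbit of each $(t+1)$-set $J$ has cost $\gamma(J)$, then the load $\sum_{|J|=t+1}\gamma(J)\big/\big(H\binom Kt\big)$ is achievable.*

*Proof.* For each orbit, run its code once under each of the $H!$ relabelings. By symmetry, all sets in the orbit get the same number of packets, and all relays get the same number of bits. Cut each $W_J$ into that many packets. The server then spends $\gamma(J)$ bits per bit of $W_J$, spread evenly over the $H$ relays. ∎

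### B. Direct Independent delivery Scheme (DIS)

If $J\in\mathcal V_1$, send the packet to a common relay, at cost $1$.

If $J\in\mathcal V_2$, encode the packet with an MDS code of dimension $r$ and length $|\mathcal H_J|$. Send one coded symbol to each relay in $\mathcal H_J$. Every user in $J$ sees $r$ symbols and decodes, so the cost is $|\mathcal H_J|/r$. Lemma 1 gives (2).

### C. Interference Elimination delivery Scheme (IES)

Let $t=1$. Pairs in $\mathcal V_1$ cost $1$. The remaining $\frac K2\binom{H-r}r$ pairs have disjoint relay sets, and they form one orbit. By Lemma 1, (4) follows once this orbit is shown to have cost $2r/(2r-1)$.

Fix a set $T$ of $2r$ relays and a prime $p>r$. For $r$-subsets $A\subseteq T$, consider the linear forms
$$\lambda_A(v)=\sum_{h\in A}v_h\qquad\text{on the space}\qquad E=\Big\{v\in\mathbb F_p^T:\sum_{h\in T}v_h=0\Big\}.$$
Suppose that all these forms vanish at $v$. Comparing two sets that differ by one exchange shows that all coordinates of $v$ are equal. Then $rv_h=0$ for each $h$, so $v=0$. Hence the forms span the dual of $E$. Choose a basis $\lambda_{A_1},\dots,\lambda_{A_{2r-1}}$ from among them.

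Given symbols $w_1,\dots,w_{2r-1}\in\mathbb F_p$, the server finds the $v\in E$ with $\lambda_{A_i}(v)=w_i$ for all $i$. It sends $v_h$ to relay $h\in T$, and each user adds up what it receives. The user attached to $A_i$ obtains $w_i$, and the user attached to $T\setminus A_i$ obtains $-w_i$. Thus $2r$ symbols serve $2r-1$ pairs, as required.

### D. Concatenated Inner Code delivery Scheme (CICS)

Fix $J$ and a relay $h$. We show that the orbit of $J$ has cost $1+|J\setminus\mathcal U_h|/r$. With the best $h$, Lemma 1 then gives (3). Use $m=H!$ packets $w_\sigma$, one for each relabeling $\sigma$, where $w_\sigma$ is meant for $\sigma(J)$.

*First step.* Send $w_\sigma$ to relay $\sigma(h)$. For a user $k$ and a relay $a\notin\mathcal H_k$, let $Y_{a,k}$ be the concatenation of the packets that went to $a$ and are meant for $k$. These strings are exactly what remains to be delivered, and together they hold $m|J\setminus\mathcal U_h|$ packets. They all have the same length, because the relabelings act transitively on the pairs $(a,k)$.

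*Second step.* Group the pairs $(a,k)$ by the $(r+1)$-set $T=\mathcal H_k\cup\{a\}$. For fixed $T$, there is one string $Y_a$ for each $a\in T$, wanted by the user attached to $T\setminus\{a\}$. Cut $Y_a$ into $r$ equal parts $Y_a^c$, indexed by $c\in T\setminus\{a\}$. Send to each relay $c\in T$ the sum
$$\bigoplus_{a\in T\setminus\{c\}}Y_a^c .$$
The user who wants $Y_a$ hears every relay of $T$ except $a$. It therefore knows all the other strings of its group from the first step, and it extracts $Y_a^c$ from each relay $c\ne a$.

The second step spends $(r+1)/r$ string lengths on $r+1$ strings. It thus adds $|J\setminus\mathcal U_h|/r$ to the cost $1$ of the first step. This completes the proof of Theorem 1. ∎

## V. Proof of the Converse Bound

### A. Preliminaries

Fix a sequence of schemes that achieves $R$. Draw $\mathbf d$ uniformly from the demand vectors with distinct entries, which exist since $N\ge K$.

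A *request* is a pair $(k,W)$ with $k\in[K]$ and $W\subseteq[K]\setminus\{k\}$. It names the subfile $F_{d_k,W}$, whose expected length is $x_WB$. Distinct requests name disjoint subfiles. The *support* of $(k,W)$ is $W\cup\{k\}$.

For a set $S$ of requests, put $x(S)=\sum_{(k,W)\in S}x_W$ and
$$f(Q,S)=\frac1B\,\mathbb E_{\mathbf d}\ \mathbb H\big(X_Q\,\big|\,\text{all library bits outside the subfiles named by }S\big).$$
These are finitely many bounded quantities. We pass to a subsequence along which they converge, and let $x$ and $f$ denote the limits. Clearly $0\le f(Q,S)\le|Q|R$, and $f$ is subadditive in $Q$.

Let $S^k$ consist of the requests in $S$ with first entry $k$. Let $S-k$ consist of the requests in $S$ whose support avoids $k$.

**Lemma 2.** *For all sets of relays $Q$ and sets of requests $S,S'$:*

*(a) $f(Q,S)\le f(Q,S')+x(S\setminus S')$. In particular, $f$ is nondecreasing in $S$.*

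*(b) If $k\in\mathcal K_Q$, then $f(Q,S)\ge x(S^k)+f(Q,S-k)$.*

*(c) (Han's inequality) $\sum_{|Q|=b}f(Q,S)\ge L_b\,f([H],S)$.*

*Proof.* Revealing $m$ more bits cannot raise a conditional entropy, and it lowers it by at most $m$.

(a) Revealing $S\setminus S'$ gives $f(Q,S)-x(S\setminus S')\le f(Q,S\cap S')$. The right side is at most $f(Q,S')$.

(b) Reveal the subfiles of $S$ that user $k$ caches. Let $Y$ be everything now revealed, and let $G$ be the bits named by $S^k$. The bits of $G$ are uniform and independent of $Y$. Since $Y$ contains $Z_k$ and $\mathcal H_k\subseteq Q$, user $k$ can decode $G$ from $(X_Q,Y)$. By Fano's inequality,
$$\mathbb H(X_Q|Y)-\mathbb H(X_Q|Y,G)=\mathbb H(G)-\mathbb H(G|X_Q,Y)\ge|G|-o(B).$$
Given $(Y,G)$, only $S-k$ is still hidden. Average over $\mathbf d$ and take the limit.

(c) For any $Y$, the chain rule gives $\mathbb H(X_Q|Y)\ge\sum_{h\in Q}\mathbb H(X_h|X_1,\dots,X_{h-1},Y)$. Sum this over $|Q|=b$, noting that each relay lies in $L_b$ of the sets. ∎

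### B. Proof of Theorem 2

Let $D_U$ be the set of requests with support inside $U$, and define
$$y_Q=f(Q,D_{[K]\setminus\mathcal K_Q}).$$

*Part (i).* Note that $D_U-k=D_{U\setminus\{k\}}$. If $\mathbf p$ orders a set $P\subseteq U\cap\mathcal K_Q$, then Lemma 2(b), applied to each user of $\mathbf p$ in turn, gives
$$f(Q,D_U)\ge\Phi(U,\mathbf p)+f(Q,D_{U\setminus P}).\tag{8}$$
By (8) and monotonicity, for each $i$,
$$|Q_i|R\ge f(Q_i,D_{[K]})\ge\Phi([K],\mathbf p_i)+f(Q_i,D_{[K]\setminus V}).$$
By subadditivity and (8) again,
$$\sum_if(Q_i,D_{[K]\setminus V})\ge f(Q,D_{[K]\setminus V})\ge\Phi([K]\setminus V,\mathbf p_0)+y_Q.$$
Summing the first bound over $i$ and inserting the second yields (6).

*Part (ii).* Keep one request for each set $J$ that has a positive coefficient in (7):
$$A=\big\{\big(\pi(J),\,J\setminus\{\pi(J)\}\big):J\ne\emptyset,\ n_b(J)<L_b\big\}.$$
Apply Lemma 2(b) with $Q=[H]$ to all users in the order $\pi$. The request with support $J$ survives until the turn of $\pi(J)$, when it is counted. Hence $f([H],A)\ge x(A)$.

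By Lemma 2(a),
$$y_Q\ge f(Q,A)-x\big(A\setminus D_{[K]\setminus\mathcal K_Q}\big).$$
Sum this over $|Q|=b$. By Lemma 2(c), the first terms add up to at least $L_b\,x(A)$. The request with support $J$ is subtracted exactly when $\mathcal K_Q$ meets $J$, which happens $n_b(J)$ times. Therefore
$$\sum_{|Q|=b}y_Q\ge\sum_{J\ne\emptyset:\ n_b(J)<L_b}\big(L_b-n_b(J)\big)\,x_{J\setminus\{\pi(J)\}},$$
which is (7). ∎

## VI. Conclusions

For uncoded placement and $N\ge K$, the improved converse of [1] follows from a one-user decoding step and Han's inequality. The achievable loads (2)–(4) follow from three small codes and an averaging argument, for every $r$. The averaging splits the messages into many packets, which does not affect the load as $B\to\infty$. We have not tried to reduce this splitting, and we have not addressed the intermediate memory range left open in [1].

## Appendix A: Proof of Theorem 3

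Let $R=R^\star_{\rm u}$, take $x$ and $y$ from Theorem 2, and put $z_j=\sum_{|W|=j}x_W$. By (1), $\sum_jz_j=1$ and $\sum_jjz_j\le t$.

We first record two cut-set bounds. Apply (6) with $Q=[H]$, $a=1$ and a uniformly random ordering. The term $x_W$ occurs once for each user outside $W$ that precedes all of $W$. On average there are $(K-|W|)/(|W|+1)$ such users. Since $\ell$ is convex and decreasing,
$$HR\ge\sum_jz_j\,\ell(j)\ge\ell(t).\tag{9}$$
Applying (6) with $Q=\mathcal H_k$ gives
$$rR\ge\sum_{W\not\ni k}x_W\ge1-t/K.\tag{10}$$

*Item 1.* Let $j\le\lceil r/(H-r)\rceil-1$ be an integer, so that $(j+1)(H-r)<H$. Each user misses $H-r$ relays, so any $j+1$ users have a common relay. Both (2) and (3) then equal $\ell(j)/H$. Memory sharing between these points meets (9).

*Item 2.* Here $K=H$, and item 1 covers $t\le K-2$. Memory sharing between $t=K-2$ and $t=K$ achieves $\frac{K-t}{H(K-1)}$, which meets (10).

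*Item 3.* Let $R_0=K/H$ be the load at $t=0$. Memory sharing with the IES achieves
$$g(t)=R_0-t\,(R_0-R_{\rm IES}),$$
and substituting (4) gives the two stated formulas. If $H<2r$, then $g(t)=\ell(t)/H$ on $[0,1]$, and (9) finishes the proof.

Now let $H=2r$. The constraints (1), (6) and (7) are linear, and relabelings permute them. Averaging $(x,y)$ over the relabelings, we may assume that $x_{\{k\}}=z_1/K$ for all $k$.

Put $s_J=z_0$ for singletons, $s_J=z_1/K$ for pairs, and $s_J=0$ for larger sets. Then $x_{J\setminus\{k\}}\ge s_J$ whenever $k\in J$. For an ordering $\mathbf p$ of $\mathcal K_Q$, the sum $\Phi([K],\mathbf p)$ has one term $x_{J\setminus\{k\}}$ for each $J$ that meets $\mathcal K_Q$.

Take $b=H-1$, so that $L_b=H-1$. Sum (6), with $a=1$, over the $H$ sets $Q$ of size $b$, and then use (7):
$$H(H-1)R\ge\sum_J\Big[n_b(J)+\big(H-1-n_b(J)\big)^+\Big]s_J=\sum_J\max\{H-1,\,n_b(J)\}\,s_J .$$
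Here $n_b(J)$ counts the relays that are not common to all users of $J$. The maximum is therefore $H$ for the $K/2$ complementary pairs, and $H-1$ for all other pairs and for singletons. Thus
$$R\ge\frac KH\,z_0+\frac1{2H}\Big(K-1+\frac1{H-1}\Big)z_1=g(0)z_0+g(1)z_1 .$$
Since $R_{\rm IES}\le R_0/2$, the affine function $g$ is decreasing and $g(j)\le0$ for $j\ge2$. Hence
$$R\ge\sum_jz_j\,g(j)=g\Big(\sum_jjz_j\Big)\ge g(t).\qquad∎$$

## Appendix B: Proof of Theorem 4

The lower bound is (9). If all costs at the integer point $j$ are at most $\gamma$, then Lemma 1 gives a load of at most $\gamma\,\ell(j)/H$. Since $\ell$ is linear between integers, it suffices to bound the costs at $j=\lfloor t\rfloor$ and $j=\lceil t\rceil$.

- For the DIS, the cost is at most $|\mathcal H_J|/r\le\min\{H/r,\,j+1\}$. This gives item 1. The same factor holds for the scheme of [6], whose load is $\min\{H/r,\,j+1\}\,\ell(j)/H$.
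- For the CICS, choose $h$ attached to some user of $J$. The cost is then at most $1+j/r$, which gives items 2 and 3.
- For the IES, the cost is at most $2r/(2r-1)$. If $r=1$, the achieved load $g(t)=1-t/K$ meets (10). This gives item 4. ∎

## Appendix C: The Group Division Exists for Every $r$

Problem 1 of [1] concerns the $n=\binom{2r-1}{r-1}$ subsets of $[2r]$ that have size $r$ and contain $2r$. It asks to divide them into groups of $2r-1$, so that in each group the indicator vectors and the all-ones vector are linearly independent. The number of groups is the Catalan number $q=n/(2r-1)$. A solution lets the IES run with the original packet sizes.

We use a theorem of Edmonds [15]: a finite family of vectors can be partitioned into $q$ linearly independent subfamilies if and only if $|Y|\le q\operatorname{rank}Y$ for every subfamily $Y$.

Identify each subset with the complementary pair containing it, and with the form $\pm\lambda_A$ on $E$ from Section IV-C. Let $Y$ be any subfamily. Relabelings act transitively on the pairs and preserve independence. A uniformly random relabeling of the basis in Section IV-C therefore contains $(2r-1)|Y|/n=|Y|/q$ members of $Y$ on average. It never contains more than $\operatorname{rank}Y$ of them. So Edmonds' condition holds, and the $n$ forms split into $q$ independent sets. Each set has exactly $2r-1$ members, because $\dim E=2r-1$.

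Forms are independent on $E$ exactly when their indicator vectors, together with the all-ones vector, are independent over $\mathbb F_p$. This in turn implies independence over $\mathbb Q$. ∎
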